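\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\st}{\mathrm{s.~t.}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\trace}{Tr}

\newtheorem{assume}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\numberwithin{equation}{section}

\title{The Near-Exactness of the Monge-like Ansatz:\\ A Birkhoff--von Neumann Theorem for Arbitrarily Many Marginals}
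\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Monge-like ansatz replaces an optimal transport problem with $N$ marginals on $K$ sites by a Mathematical Program with Generalized Complementarity Constraints (MPGCC). The $\ell_1$ penalty function of this MPGCC is known to be exact. The ansatz itself is not, because the Birkhoff--von Neumann theorem fails for $N\ge3$. In this paper, we show that the failure is local in space. On a quasi-uniform mesh in dimension $d\ge3$, every transport plan becomes a convex combination of Monge plans after each particle is moved by $O((\log N)^{1/d})$ mesh widths. The bound does not depend on $K$, and its order is optimal. In the plane, $O((\log N)^{5/2})$ mesh widths suffice. On the line, the exact order is $\log K$ for each fixed $N\ge3$. The generalized complementarity constraints can be enforced as well if the particles do not crowd the mesh. The results apply to all costs, including those with hard constraints. They rest on a new discrepancy theorem, which gives a single coloring with local-lemma bounds on small sets and Beck--Fiala-type bounds on large ones.
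\end{abstract}

\section{Introduction}

A Multi-Marginal Optimal Transport (MMOT) problem on a set $\Lambda\subseteq\R^d$ of $K\ge2$ equally weighted sites is the linear program
\begin{equation}\label{eqn:MMOT}
\min_{\gamma}~\inner{c,\gamma},\quad\st~\gamma\in\Pi,
\end{equation}
where $c:\Lambda^N\to\R$ and $\Pi$ is the set of probability vectors on $\Lambda^N$ whose $N$ marginals are uniform. We call the elements of $\Lambda^N$ \textit{configurations} and those of $\Pi$ \textit{plans}. With the Coulomb cost, \eqref{eqn:MMOT} describes $N$ strictly correlated electrons.

Problem \eqref{eqn:MMOT} has $K^N$ unknowns. Hu, Chen, and Liu \cite{HCL} reduce this number to $(N-1)K^2$ by the Monge-like ansatz $\gamma(\x)=K^{-1}\prod_{i=2}^N(X_i)_{x_1x_i}$. For $N\le K$, forbidding two particles to share a site then gives the Mathematical Program with Generalized Complementarity Constraints (MPGCC)
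\begin{equation}\label{eqn:P}\tag{P}
\begin{array}{cl}
\min\limits_{X_2,\ldots,X_N} & \displaystyle f(X_2,\ldots,X_N):=\frac1K\sum_{\x\in\Lambda^N}c(\x)\prod_{i=2}^N(X_i)_{x_1x_i}\\
\st & X_i\one=\one,~X_i^\top\one=\one,~\trace(X_i)=0,~X_i\ge0,~i=2,\ldots,N,\\
& \inner{X_i,X_j}=0,~\forall~i\ne j.
\end{array}
\end{equation}
We write (P$_\beta$) for the penalty problem, in which the last line is dropped and $\beta\sum_{i<j}\inner{X_i,X_j}$ is added to $f$. Hu and Liu \cite{HL} prove that \eqref{eqn:P} and (P$_\beta$) have the same optimal solutions for all large $\beta$, and that one of these solutions is an extreme point, that is, a tuple of permutation matrices. Hence nothing is lost in the penalization. What remains is to understand how much is lost in the ansatz.

A \textit{Monge plan} is the uniform distribution on $K$ configurations whose $i$-th entries run through $\Lambda$ for each $i$. It is \textit{complementary} if each of these configurations has distinct entries. We denote the sets of Monge plans and complementary Monge plans by $\calM$ and $\calM^\perp$. By \cite{HL}, the optimal value of \eqref{eqn:P} is the minimum of $\inner{c,\cdot}$ over $\calM^\perp$. For $N=2$, the Birkhoff--von Neumann theorem says that $\Pi=\conv\calM$. For $N\ge3$, this is false.

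We measure the failure by how far the particles must be moved. Let $\dist(\x,\y):=\max_i\|x_i-y_i\|_\infty$. Let $W_\infty(\gamma,\gamma')$ be the least $\rho$ such that some coupling of $\gamma$ and $\gamma'$ is supported on $\{\dist\le\rho\}$, and put
\[
\Delta_N(\Lambda):=\max_{\gamma\in\Pi}~\min_{\gamma'\in\conv\calM}W_\infty(\gamma,\gamma').
\]
This number accounts for all costs at once. Write $c^\rho(\x):=\max\{c(\y):\dist(\x,\y)\le\rho\}$. The $W_\infty$-ball of radius $\rho$ about $\gamma$ is convex and compact, with support function $c\mapsto\inner{c^\rho,\gamma}$. By separation, $\Delta_N(\Lambda)$ is therefore the least $\rho$ such that
\[
\min_{\gamma\in\calM}\inner{c,\gamma}\le\min_{\gamma\in\Pi}\inner{c^\rho,\gamma},\quad\forall~c:\Lambda^N\to\R.
\]
Our goal is to determine $\Delta_N(\Lambda)$ in units of the mesh width, and to reach $\calM^\perp$ at the same price.

\subsection{Literature Review}

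The related works fall into two groups, one on the Monge ansatz and one on rounding. We point out after each group what it leaves open.

The polytope $\Pi$ has non-Monge vertices, and they can be the only minimizers for natural costs \cite{EP,Fri}. Friesecke and V\"ogler \cite{FV} restore exactness for symmetric problems by letting the weights of the configurations vary, which leaves the model \eqref{eqn:P}. In the continuum, the Monge and Kantorovich infima agree for the Coulomb cost \cite{CD}, but a recent preprint shows that the former need not be attained \cite{OAI}. Emami and Pass \cite{EP} observe small errors in experiments and propose to quantify the error of the discrete ansatz. The rates in \cite{CMN} for a related particle method depend on the support of the optimal plan. For one measure-preserving map, uniform approximation by a permutation of cells goes back to Lax \cite{Lax}. None of these results bounds $\Delta_N(\Lambda)$ for $N\ge3$.

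One can round a plan by drawing $K$ independent configurations and matching each coordinate to $\Lambda$. Already for one coordinate, the resulting displacement has order $(\log K)^{3/4}$ if $d=2$ \cite{LS} and $(\log K)^{1/d}$ if $d\ge3$ \cite{SY}, so it diverges under mesh refinement. Laczkovich \cite{Lac} shows that bounded displacement follows from good discrepancy bounds on cubes of all sizes. The Beck--Fiala theorem \cite{BF} gives such bounds without dependence on $K$, but only on cubes whose volume is at least a power of $N$. The same would be true of any bound of order $\sqrt N$. The Lov\'asz local lemma \cite{AS} handles cubes of volume about $\log N$, but a large cube meets too many small ones to be included. The hybrid rounding methods of \cite{Ban,BN} give guarantees that deteriorate with the size of the instance when all small sets are to be controlled.

In short, we need a rounding that behaves like the local lemma on small cubes and like linear algebra on large ones, with no dependence on $K$.

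\subsection{Contributions}

For $N\ge3$ and the grid $\Lambda=\{0,\ldots,L-1\}^d$, we prove the following bounds on $1+\Delta_N(\Lambda)$, up to factors depending only on $d$.
\begin{center}
\begin{tabular}{ccc}
\toprule
dimension & lower bound (Theorem \ref{thm:lower}) & upper bound (Theorem \ref{thm:main})\\
\midrule
$d\ge3$ & $\min\{L,(\log N)^{1/d}\}$ & $\min\{L,(\log N)^{1/d}\}$\\
$d=2$ & $\min\{L,(\log N)^{1/2}\}$ & $\min\{L,(\log N)^{5/2}\}$\\
$d=1$ & $\log K$ & $N\log K$\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds hold for all quasi-uniform sets of sites, and no regularity of the plan is needed. Under a local sparsity condition on the configurations, they hold with $\calM^\perp$ in place of $\calM$ and so apply to \eqref{eqn:P} and (P$_\beta$). The main tool, Theorem \ref{thm:disc}, is a discrepancy theorem for general set systems and may be of independent use.

\subsection{Notations and Organization}

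For a function $u$ on a finite set $J$, we write $u(S):=\sum_{j\in S}u(j)$, and $\|u\|_1$, $\|u\|$ for its $\ell_1$ and $\ell_2$ norms. The indicator of $S$ is $\one_S$. For a map $\pi$ on $J$, we put $\pi_\#u(v):=u(\pi^{-1}(v))$. A \textit{coloring} is a function with values $\pm1$. The letter $C$ stands for constants that may change from line to line. They are absolute in subsection \ref{subsec:disc}, and afterwards depend only on $d$ and on the number $\kappa$ in Assumption \ref{assume:mesh}.

Section \ref{sec:instance} contains the instances behind the lower bounds. Section \ref{sec:main} proves the discrepancy theorem and the upper bounds. Section \ref{sec:conclusions} lists what remains open.

\section{The Inexactness of the Ansatz on Two Instances}\label{sec:instance}

We first show that some displacement is unavoidable. The second instance below uses the three permutations of Newman, Neiman, and Nikolov \cite{NNN}. We need their bound for odd integers in place of signs, as in \cite{EPR}, and we include a proof.

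\begin{thm}\label{thm:lower}
Let $\Lambda=\{0,\ldots,L-1\}^d$ and $N\ge3$.
\begin{itemize}
\item[(i)] If $r\ge1$ is an integer with $4r\le L$ and $4^{(8r)^d}\le N$, then $\Delta_N(\Lambda)\ge r$.
\item[(ii)] If $d=1$, then $\Delta_N(\Lambda)\ge(\log_3K-4)/10$.
\end{itemize}
\end{thm}

\begin{proof}
Write $\Delta:=\Delta_N(\Lambda)$. In both parts we take $2K$ \textit{labels} and $N$ two-to-one maps from the labels onto $\Lambda$. Each label then defines a configuration, and weights $1/(2K)$ give a plan. By the definition of $\Delta$, there is a Monge plan in which each configuration lies within distance $\Delta$ of the configuration of some label. We assign each of its $K$ configurations to one such label.

(i) Partition $\Lambda$ into boxes with sides in $[4r,8r)$. Give a box $B$ with $b$ sites its own $2b$ labels, and fix a cube $Q\subseteq B$ of side $2r-1$. Since $|Q|\le b/2$, for each set $T$ of $b$ of these labels there is a two-to-one map from the $2b$ labels onto $B$ that sends $T$ outside $Q$. There are at most $4^b\le N$ sets $T$. We can thus define the $N$ maps, box by box, so that every $T$ is served by one of them.

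The box sizes add up to $K$, so some box $B$ has at most $b=|B|$ configurations assigned to its labels. Let $T$ contain the labels of $B$ that are used, and let the $i$-th map serve $T$. The center of $Q$ is the $i$-th entry of some configuration of the Monge plan. If $\Delta<r$, the $i$-th map sends the label of this configuration into $Q$. This label belongs to $B$ but not to $T$, a contradiction.

(ii) For $i\in\Z/3\Z$, order $(\Z/3\Z)^k$ lexicographically with the digit order $i<i+1<i+2$. Let $\chi$ be a function on this set with odd integer values and total sum $s$. Let $P$ be the sum, over the three orders, of the largest prefix sum of $\chi$, where the empty prefix is allowed. We claim that
\begin{equation}\label{eqn:prefix}
P\ge k+2+s+\min\{0,s\}.
\end{equation}
For $k=0$, this follows from $P=3\max\{0,s\}$. For $k\ge1$, let $s_a$ be the sum over the block with first digit $a$, which is odd. In the three orders, this block is preceded by no block, by block $a-1$, and by both other blocks. The induction hypothesis for block $a$ gives
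\[
P\ge\big(k+1+s_a+\min\{0,s_a\}\big)+s_{a-1}+(s-s_a).
\]
If two block sums are positive, choose $a$ with $s_{a-1},s_a>0$. Otherwise choose $a$ with $s_a,s_{a+1}<0$, so that $s_{a-1}+s_a\ge s+1$. Either choice yields \eqref{eqn:prefix}.

Now let $k:=\lfloor\log_3(2K)\rfloor$. The labels are the elements of $(\Z/3\Z)^k$, followed in each order by $2K-3^k$ further labels. Each order defines a map that sends its $p$-th label to $\lfloor(p-1)/2\rfloor$. We repeat these maps to obtain $N$ of them. Let $m(j)$ count the configurations assigned to label $j$, and put $\chi:=2m-1$. The labels in a prefix or suffix of length $p$ receive at most $(p+1)/2+\Delta$ configurations. All prefix and suffix sums of $\chi$ are therefore at most $2\Delta+1$. Since $\chi$ sums to zero over all labels, we get $s\ge-(2\Delta+1)$. By \eqref{eqn:prefix}, $5(2\Delta+1)\ge k+2$, which proves (ii).
\end{proof}

\section{Main Results}\label{sec:main}

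We normalize the mesh width to one and assume that the sites are quasi-uniform.

\begin{assume}\label{assume:mesh}
There are integers $L,\kappa\ge1$ such that $\Lambda\subseteq[0,L)^d$ and each of the $L^d$ half-open unit cubes of $[0,L)^d$ contains between $1$ and $\kappa$ sites.
\end{assume}

The grid of Section \ref{sec:instance} has $\kappa=1$. Larger $\kappa$ allows the density of the sites to vary, as it does in an equal-mass discretization of a nonconstant electron density.

\subsection{A Discrepancy Theorem for Sets of All Sizes}\label{subsec:disc}

Let $J$ be a finite set and $M\ge16$. An \textit{$M$-system} is a finite indexed family of nonempty subsets of $J$, divided into classes $\calS_0,\calS_1,\ldots$, such that for each $k$
\begin{center}
$|S|\le M^{k+10}$ for all $S\in\calS_k$, and each $j\in J$ lies in at most $M$ members of $\calS_k$.
\end{center}
The target discrepancy of a member $S$ is
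\[
D_S:=\sqrt{|S|}\,(\log M)^{3/2}\quad(S\in\calS_0),\qquad D_S:=9^kM^3\quad(S\in\calS_k,~k\ge1).
\]
For real coefficients $\varphi=(\varphi_S)$, we put $\|\varphi\|_D:=\sum_SD_S|\varphi_S|$.

Our plan is to color $J$ at random except for a sparse reserve, and to use the reserve to cancel the errors on large sets. By duality, the cancellation is possible if a certain inequality holds for every function $\sum_S\varphi_S\one_S$. We will reduce these inequalities to events that the local lemma can handle. The use of the local lemma on connected structures follows \cite{BST,BL}, the decomposition by magnitudes follows \cite{BLM}, and the sampling of small coefficients is Maurey's method \cite{Pis}. The new ingredient is a local encoding of these functions that works for all set sizes together.

A \textit{word} is a nonzero function $w$ from $J$ to $\R$ or $\R^2$, together with a \textit{length} $\ell(w)\ge0$. A countable indexed family $\calD$ of words is an \textit{$\alpha$-dictionary} if
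\[
\sum_{w\in\calD:~j\in\supp w}e^{-\ell(w)}\le\alpha,\quad\forall~j\in J.
\]
A function is \textit{spelled in $\calD$ with length $\ell$} if it is a sum, possibly empty, of disjointly supported words of $\calD$ of total length at most $\ell$. For a finite subfamily $\calF$ of an $\alpha$-dictionary $\calD$, let
\[
\ell(\calF):=\sum_{w\in\calF}\big(\ell(w)+\alpha|\supp w|\big).
\]
We call $\calF$ \textit{connected} if the intersection graph of its supports is connected. Given a map $\Psi$ with $\Psi(0)=0$, let $\Psi[\calD]$ consist of the nonzero functions $\Psi\circ\sum_{w\in\calC}w$, indexed by the connected subfamilies $\calC$ and given the lengths $\ell(\calC)$. The first lemma is a form of the tree bound from cluster expansions \cite{KP}.

\begin{lem}\label{lem:merge}
If $\calD$ is an $\alpha$-dictionary, then so is $\Psi[\calD]$. For every finite subfamily $\calF$ of $\calD$, the function $\Psi\circ\sum_{w\in\calF}w$ is spelled in $\Psi[\calD]$ with length $\ell(\calF)$.
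\end{lem}

\begin{proof}
Let $Z_n(j)$ be the sum of $e^{-\ell(\calC)}$ over the connected subfamilies of at most $n$ words whose supports cover $j$. Then $Z_0=0$. Suppose that $Z_n\le\alpha$ on $J$. In a family $\calC$ counted by $Z_{n+1}(j)$, choose a word $w$ with $j\in\supp w$. The components of $\calC\setminus\{w\}$ cover disjoint sets, and each of these sets meets $\supp w$. We can therefore assign the components to distinct points of $\supp w$ that they cover. Hence
\[
Z_{n+1}(j)\le\sum_{w:~j\in\supp w}e^{-\ell(w)-\alpha|\supp w|}(1+\alpha)^{|\supp w|}\le\alpha.
\]
This proves the first assertion. For the second, split $\calF$ into its connected components.
\end{proof}

In the rest of this subsection, $t$ runs over the scales $2^i$, $i\in\Z$.

\begin{lem}\label{lem:encode}
Every $M$-system has an $M^{-11}$-dictionary $\calD_0$ of integer-valued words with the following property. For every $\varphi$ and $g:=\sum_S\varphi_S\one_S$, there are random functions $u_t$, spelled in $\calD_0$ with random lengths $\ell_t$, such that $u_t=0$ for all large $t$, $tu_t\to g$ as $t\to0$, and
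\begin{align}
\sum_tt\,\E\big(\|u_t-2u_{2t}\|^2+|\supp u_t|\big)&\le C\|g\|_1+CM\|\varphi\|_D,\label{eqn:increments}\\
\sum_tt\,\E\,\ell_t&\le CM^{-11}\|g\|_1+CM^{-1}\|\varphi\|_D.\label{eqn:lengths}
\end{align}
\end{lem}

\begin{proof}
\textit{The dictionary.} Put $\theta_k:=8^{-k}$, $\sigma_k:=\theta_k/(8M)$, and $\alpha_k:=M^{-k-11}$. Let $\Psi_k$ round to a nearest multiple of $\theta_k$. For $S\in\calS_k$ and $n\in\Z\setminus\{0\}$, introduce the \textit{set word} $n\sigma_k\one_S$ of length $\log(8M/\alpha_k)+2\log|n|$. Since $\sum_{n\ne0}n^{-2}<4$, the set words of class $k$ form an $(\alpha_k/2)$-dictionary $\mathcal{W}_k$.

Let $\calD_k$ be empty for $k$ beyond the last nonempty class. Going downwards, define
\[
\calD_k:=\Psi_k[\calD_{k+1}\cup\mathcal{W}_k],
\]
where the union is regarded as an $\alpha_k$-dictionary. By Lemma \ref{lem:merge} and $\alpha_{k+1}\le\alpha_k/2$, each $\calD_k$ is an $\alpha_k$-dictionary. The words of $\calD_0$ are integer-valued because $\theta_0=1$.

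\textit{The functions $u_t$.} Fix $t$. For $S\in\calS_k$, round $\varphi_S/t$ toward zero to a multiple $a_S$ of $\sigma_k$. For $S\in\calS_0$, let $h_S$ be the least multiple of $\sigma_0$ with $h_S\ge M\sqrt{(\log M)/|S|}$. We call $S\in\calS_0$ \textit{sampled at scale $t$} if $\sigma_0\le|\varphi_S|/t<h_S$. For the sampled sets, independently, let $v_S:=\operatorname{sign}(a_S)h_S$ with probability $|a_S|/h_S$, and $v_S:=0$ otherwise. For all other sets, let $v_S:=a_S$.

Since $h_S/\sigma_0\le M^4$, a set is sampled at no more than $C\log M$ scales. If it is sampled at all, then $h_S\ge2\sigma_0$, and so $h_S\le2M\sqrt{(\log M)/|S|}$.

Starting from zero beyond the last class, define
\[
u_{t,k}:=\Psi_k\circ\Big(u_{t,k+1}+\sum_{S\in\calS_k}v_S\one_S\Big),\qquad u_t:=u_{t,0}.
\]
Apply Lemma \ref{lem:merge} at each step, and note that $\alpha_k|S|\le1$ for $S\in\calS_k$. This shows that $u_t$ is spelled in $\calD_0$ with length
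\begin{equation}\label{eqn:ell}
\ell_t:=\sum_{k\ge0}~\sum_{S\in\calS_k:~v_S\ne0}\Big(C(k+1)\log M+2\log\frac{|v_S|}{\sigma_k}\Big)+\sum_{k\ge1}\alpha_{k-1}|\supp u_{t,k}|.
\end{equation}

Let $g_k:=\sum_{l\ge k}\sum_{S\in\calS_l}\varphi_S\one_S$. We have $|u_{t,k}-g_k/t|\le\theta_k$ for $k\ge1$ by downward induction. Indeed, the argument of $\Psi_k$ differs from $g_k/t$ by at most $\theta_{k+1}+M\sigma_k=\theta_k/4$, and $\Psi_k$ moves it by at most $\theta_k/2$. The same estimate gives
\begin{equation}\label{eqn:support}
\supp u_{t,k}\subseteq\{|g_k|\ge t\theta_k/4\},\quad k\ge1.
\end{equation}
For $k=0$, the argument is within $1/4$ of $g/t+z_t$, where $z_t:=\sum_{S\in\calS_0}(v_S-a_S)\one_S$. Hence, pointwise,
\begin{equation}\label{eqn:pointwise}
|u_t-g/t|\le1+|z_t|,\qquad\one_{\{u_t\ne0\}}\le\one_{\{|g|\ge t/8\}}+64z_t^2.
\end{equation}
For large $t$, all $v_S$ vanish and $u_t=0$. For small $t$, no set is sampled and $|tu_t-g|\le t$.

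\textit{Proof of \eqref{eqn:increments}.} The function $u_t-2u_{2t}$ vanishes outside $\supp u_t\cup\supp u_{2t}$, and its modulus is at most $3+|z_t|+2|z_{2t}|$. By \eqref{eqn:pointwise},
\[
\|u_t-2u_{2t}\|^2+|\supp u_t|\le C\big(|\{|g|\ge t/8\}|+\|z_t\|^2+\|z_{2t}\|^2\big).
\]
We have $\sum_tt\,|\{|g|\ge t/8\}|\le16\|g\|_1$. The variables $v_S-a_S$ are independent and centered, so $t\,\E\|z_t\|^2$ is at most the sum of $|S||\varphi_S|h_S$ over the sets sampled at scale $t$. Summing over $t$ gives at most
\[
C\log M\sum_{S\in\calS_0}M\sqrt{|S|\log M}\,|\varphi_S|\le CM\|\varphi\|_D.
\]

\textit{Proof of \eqref{eqn:lengths}.} We multiply \eqref{eqn:ell} by $t$, take expectations, and sum over $t$. We use $\sum_{t\le T}t\,(1+\log(T/t))\le CT$ and treat three kinds of terms.

A set $S\in\calS_k$ with $k\ge1$ occurs only for $t\le T:=|\varphi_S|/\sigma_k$, and then $|v_S|/\sigma_k\le T/t$. It contributes at most $C(k+1)T\log M\le CM^{-1}D_S|\varphi_S|$.

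For $S\in\calS_0$, put $T:=|\varphi_S|/h_S$. For $t\le T$ we have $|v_S|/\sigma_0\le M^4T/t$, so these scales contribute at most $CT\log M$ in total. For $t>T$, the set can occur only if it is sampled. It then occurs with probability at most $T/t$, and its term is at most $C\log M$. Its whole contribution is thus at most $CT(\log M)^2\le CM^{-1}D_S|\varphi_S|$.

By \eqref{eqn:support}, the last sum in \eqref{eqn:ell} contributes at most $\sum_{k\ge1}8^{k+1}M^{-k-10}\|g_k\|_1$. Here
\[
\|g_k\|_1\le\|g\|_1+\sum_{l<k}M^{l+10}\sum_{S\in\calS_l}|\varphi_S|.
\]
As $M\ge16$, the contribution is at most $CM^{-11}\|g\|_1+CM^{-1}\sum_l8^l\sum_{S\in\calS_l}|\varphi_S|$. Since $8^l\le D_S$ for $S\in\calS_l$, the proof is finished.
\end{proof}

We use two classical facts.
\begin{itemize}
\item[(F1)] \textit{Local lemma} \cite[Lemma 5.1.1]{AS}. Let $(\xi_j)_{j\in J}$ be independent and finitely valued, and let $0<\eta\le1$. Suppose that each of countably many events $B$ is determined by the variables in a nonempty set $V(B)$. If $\sum_{B:~j\in V(B)}\Pr(B)e^{\eta|V(B)|}\le\eta/2$ for all $j$, then some outcome avoids all the events. This follows from the general form with the numbers $\Pr(B)e^{\eta|V(B)|}$, because $1-x\ge e^{-2x}$ on $[0,1/2]$ and only finitely many of the events are distinct.
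\item[(F2)] \textit{Beck--Fiala rounding} \cite{BF}. If each column of a real matrix $A$ has $\ell_1$ norm at most $1$, then for each $y\in[-1,1]^n$ there is $y'\in\{\pm1\}^n$ with $\|A(y'-y)\|_\infty\le2$.
\end{itemize}

\begin{thm}\label{thm:disc}
There are absolute constants $C$ and $M_0$ such that, for $M\ge M_0$, every $M$-system has a coloring $\chi$ with
\[
|\chi(S)|\le CD_S\quad\text{for all members }S,
\]
and with $|\chi(S)|\le C\sqrt{|S|\log M}$ for all $S\in\calS_0$ of size at most $M^2$.
\end{thm}

\begin{proof}
Let the $\xi_j$ be independent, equal to $0$ with probability $1/M$ and to a fair sign otherwise. The \textit{reserve} is $R:=\{j:\xi_j=0\}$. Put
\[
H_j(a):=\xi_ja+\big(M^{-1}-\one_R(j)\big)|a|,\qquad H(u):=\sum_jH_j(u(j)).
\]
Each $H_j$ is positively homogeneous and $2$-Lipschitz, and $\E H_j(a)=0$. Let $\lambda:=c_1/M$, where the absolute constant $c_1\in(0,1]$ is fixed below. We take $M_0$ so large that $10M^{-11}\le\lambda^2$.

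\textit{Choice of $\xi$.} The words $(w,0)$ and $(0,2w)$, for $w\in\calD_0$ and with length $\ell(w)$, form a $2M^{-11}$-dictionary. Apply Lemma \ref{lem:merge} to it with $\Psi$ the identity, and call the result $\calD^*$. To each word $(w,w')\in\calD^*$ of length $\ell$ with $w\ne w'$, attach the bad event
\[
H(w)-H(w')>3\lambda\|w-w'\|^2+\ell/\lambda.
\]
Hoeffding's lemma gives $\E\exp(\lambda(H(w)-H(w')))\le\exp(2\lambda^2\|w-w'\|^2)$. The event therefore has probability at most $\exp(-\ell-\lambda^2\|w-w'\|^2)$. It is determined by the variables in $\supp(w-w')$. There are at most $\|w-w'\|^2$ of them, because the words are integer-valued.

To each $S\in\calS_0$ with $|S|\le M^2$, attach the bad event
\begin{equation}\label{eqn:small}
|\xi(S)|+|R\cap S|>C_1\sqrt{|S|\log M}.
\end{equation}
Here $\E|R\cap S|\le\sqrt{|S|}$. By Hoeffding's inequality, this event has probability at most $M^{-12}$ for a suitable absolute constant $C_1$. Also $\lambda^2|S|\le1$.

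With $\eta=\lambda^2$, the sum in (F1) is at most $(2+e)M^{-11}\le\eta/2$. We fix an outcome $\xi$ that avoids all bad events.

\textit{The dual inequality.} Given $\varphi$, take $g$, $u_t$, and $\ell_t$ from Lemma \ref{lem:encode}. By Lemma \ref{lem:merge}, the pair $(u_t,2u_{2t})$ is spelled in $\calD^*$ with length
\[
\ell_t^*:=\ell_t+\ell_{2t}+2M^{-11}\big(|\supp u_t|+|\supp u_{2t}|\big).
\]
Both $H$ and $\|\cdot\|^2$ are additive over disjoint supports, so
\[
H(u_t)-H(2u_{2t})\le3\lambda\|u_t-2u_{2t}\|^2+\ell_t^*/\lambda.
\]
Multiply by $t$ and sum over $t$. The left side telescopes to $H(g)$. Now average over the sampling in Lemma \ref{lem:encode}, and use \eqref{eqn:increments}, \eqref{eqn:lengths}, and $M^{-11}\le\lambda^2$. We obtain
\[
H(g)\le C_2\lambda\|g\|_1+C_2\big(\lambda M+(\lambda M)^{-1}\big)\|\varphi\|_D,
\]
where $C_2\ge1$ is absolute and independent of $c_1$. Choose $c_1:=1/C_2$. By the definition of $H$,
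\begin{equation}\label{eqn:dual}
\inner{\xi,g}-\sum_{j\in R}|g(j)|\le C_3\|\varphi\|_D,\quad\forall~\varphi.
\end{equation}

\textit{Coloring the reserve.} The left side of \eqref{eqn:dual} is the minimum of $\sum_S\varphi_S\,(\xi+y)(S)$ over the functions $y:J\to[-1,1]$ supported on $R$. Thus the compact convex set of the vectors $((\xi+y)(S))_S$ cannot be strictly separated from the box $\prod_S[-C_3D_S,C_3D_S]$. So some such $y$ satisfies $|(\xi+y)(S)|\le C_3D_S$ for all $S$.

Apply (F2) to $y$ on $R$, with the rows $\one_S/(2^{k+1}M)$ for $S\in\calS_k$. This gives a coloring $\chi$ that equals $\xi$ off $R$ and satisfies
\[
|\chi(S)|\le C_3D_S+2^{k+2}M,\quad S\in\calS_k.
\]
The right side is at most $CD_S$ if $k\ge1$ or $|S|>M^2$. For the remaining sets, $|\chi(S)|\le|\xi(S)|+|R\cap S|$, and \eqref{eqn:small} does not occur.
\end{proof}

\subsection{From Colorings to Monge Plans}

For a finite set $A\subseteq\Z^d$, let $\per(A)$ count the nearest-neighbor edges with exactly one end in $A$. If $Q$ is a discrete cube, let $\partial_QA$ be the set of those edges that have both ends in $Q$. For finitely supported $u:\Z^d\to\R$, we use the norm
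\[
\|u\|_*:=\sup\big\{|u(A)|/\per(A):~A\text{ finite and nonempty}\big\}.
\]
The next lemma is a version of the criterion of Laczkovich \cite{Lac}. Put $c_0:=1/(2d(4d+3))$.

\begin{lem}\label{lem:hall}
\begin{itemize}
\item[(i)] Let $E_q$ be the maximum of $|u(Q)|$ over the dyadic cubes $Q$ of side $q$. Then $\|u\|_*\le8\sum_{q=1,2,4,\ldots}q^{1-d}E_q$.
\item[(ii)] Let each vertex $v$ of a discrete cube $G$ carry $\nu(v)$ red and $b(v)$ blue objects. Suppose that $\nu(G)=b(G)$ and $\|\nu-b\|_*\le c_0\min_Gb$. Then the red objects can be matched bijectively to the blue ones so that matched objects lie at equal or adjacent vertices.
\end{itemize}
\end{lem}

\begin{proof}
Let $Q$ be a cube of side $q$, and let $A\subseteq Q$ with $|A|\le|Q|/2$. We first show that
\begin{equation}\label{eqn:iso}
|A|\le2q|\partial_QA|,\qquad\per(A)\le(4d+3)|\partial_QA|.
\end{equation}
Join each point of $A$ to each point of $Q\setminus A$ by the path that corrects the coordinates in order. Each path meets $\partial_QA$, and each edge lies on at most $q^{d+1}$ paths. This gives the first bound. Next, each axis-parallel line of $Q$ that meets $A$ accounts for at most two edges from $A$ to the outside of $Q$. Such a line either contains an edge of $\partial_QA$ or lies in $A$, and at most $d|A|/q\le2d|\partial_QA|$ lines lie in $A$. This gives the second bound.

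(i) Let $\bar u_q$ be obtained by averaging $u$ over the dyadic cubes of side $q$. The function $\bar u_q-\bar u_{2q}$ is bounded by $2q^{-d}E_q$ and sums to zero on each dyadic cube $Q$ of side $2q$. Given a finite set $A$, apply \eqref{eqn:iso} to the smaller of $Q\cap A$ and $Q\setminus A$, and sum over $Q$. We get $|(\bar u_q-\bar u_{2q})(A)|\le8q^{1-d}E_q\per(A)$. It remains to sum over $q$, since $\bar u_q(A)\to0$.

(ii) Let $A\subseteq G$. Applying \eqref{eqn:iso} to the smaller of $A$ and $G\setminus A$ gives
\[
\nu(A)\le b(A)+\frac{|\partial_GA|}{2d}\min_Gb.
\]
At least $|\partial_GA|/(2d)$ vertices of $G\setminus A$ are adjacent to $A$. Hall's marriage condition follows.
\end{proof}

\begin{lem}\label{lem:color}
Let $n\ge2$, and let $\pi_1,\ldots,\pi_n$ be maps from a finite nonempty set $J$ to $\Z^d$, each at most $m$-to-one. Then there is a coloring $\chi$ of $J$ such that, for all $i$,
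\[
\|(\pi_i)_\#\chi\|_*\le
\begin{cases}
C\sqrt m\,(\log nm)^{1/2}, & d\ge3,\\
C\sqrt m\,(\log nm)^{5/2}, & d=2,\\
Cn\log(2|J|), & d=1.
\end{cases}
\]
\end{lem}

\begin{proof}
Let $d=1$. Bohus \cite{Boh} proves that, for any $n$ linear orders on $J$, some coloring has sum at most $Cn\log(2|J|)$ in modulus on every interval of every order. Apply this to orders in which the maps $\pi_i$ are nondecreasing. The claim follows because a finite set $A\subseteq\Z$ is a disjoint union of $\per(A)/2$ intervals.

Let $d\ge2$, and put $M:=\max\{M_0,10^6,(nm)^2\}$. Consider the nonempty sets $\pi_i^{-1}(Q)$, where $Q$ is a dyadic cube of side $q\le|J|$. Place such a set in $\calS_k$ for the least $k\ge0$ with $mq^d\le M^{k+10}$. Each class involves at most $1+5\log_2M$ values of $q$, and $n(1+5\log_2M)\le M$. We thus have an $M$-system.

Take $\chi$ from Theorem \ref{thm:disc}, and estimate the sum in Lemma \ref{lem:hall}(i) for $u=(\pi_i)_\#\chi$. The sides $q>|J|$ contribute at most $C$, since $E_q\le|J|$. In class $k\ge1$, we have $q^{d-1}\ge q^{d/2}\ge M^{4+k/2}$. These classes contribute at most
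\[
C\log M\sum_{k\ge1}9^kM^{-1-k/2}\le C.
\]
In class $0$, we have $q^{1-d}E_q\le C\sqrt m\,q^{1-d/2}(\log M)^{3/2}$. For $d=2$, there are at most $C\log M$ such terms, which gives the claim.

For $d\ge3$, the terms decay geometrically. Those with $mq^d>M^2$ have $q^{1-d/2}\le M^{-1/6}$ and add up to at most $C\sqrt m$. For the others, the second bound of Theorem \ref{thm:disc} applies, and they add up to at most $C\sqrt{m\log M}$.
\end{proof}

We can now prove the main theorem. Put
\[
\omega:=(\log N)^{1/d}\ \ (d\ge3),\qquad\omega:=(\log N)^{5/2}\ \ (d=2),\qquad\omega:=N\log K\ \ (d=1).
\]
A plan is \textit{$r$-sparse} if each configuration in its support has at most $r^d$ entries in any axis-parallel cube of side $6r$. We round the weights of a plan one binary digit at a time, as in \cite{LSV}, and use random signs to preserve the mean, as in \cite{Doe}.

\begin{thm}\label{thm:main}
Suppose Assumption \ref{assume:mesh} holds and $N\ge3$. There is a constant $C_0=C_0(d,\kappa)\ge8$ such that the following hold for every integer $r\ge C_0\omega$.
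\begin{itemize}
\item[(i)] For every $\gamma\in\Pi$, there is $\gamma'\in\conv\calM$ with $W_\infty(\gamma,\gamma')\le4r$. In particular, $\Delta_N(\Lambda)\le C\omega$.
\item[(ii)] If $N\le K$ and $\gamma$ is $r$-sparse, then $\gamma'$ can be chosen in $\conv\calM^\perp$.
\end{itemize}
\end{thm}

\begin{proof}
If $r>L$, any Monge plan will do, and cyclic shifts give a complementary one when $N\le K$. So let $r\le L$. Cut $[0,L)$ into intervals with integer endpoints and lengths in $[r,2r)$. Their products are boxes, indexed by a discrete cube $G$. The number $b(v)$ of sites in box $v$ satisfies $r^d\le b(v)\le\kappa(2r)^d$. Let $\pi_i(\x)\in G$ be the box containing $x_i$, so that $(\pi_i)_\#(K\gamma)=b$.

\textit{Selecting $K$ configurations.} Choose an integer $T$ with $2^T\ge K^N$. We construct random functions $\mu_s:\supp\gamma\to2^{-s}\Z_{\ge0}$ for $s=T,\ldots,0$. Each will have total sum $K$ and mean $K\gamma$, and will always satisfy
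\begin{equation}\label{eqn:invariant}
\|(\pi_i)_\#\mu_s-b\|_*\le c_0r^d,\quad i=1,\ldots,N.
\end{equation}
To obtain $\mu_T$, lay out consecutive half-open intervals of lengths $K\gamma(\x)$, count in each the points of a uniformly shifted copy of $2^{-T}\Z$, and multiply by $2^{-T}$. Each weight changes by at most $2^{-T}$, so the left side of \eqref{eqn:invariant} is at most $1$.

Suppose that $s\ge1$ and $\mu_s$ satisfies \eqref{eqn:invariant}. Then $(\pi_i)_\#\mu_s\le2b$. Hence each $\pi_i$ is at most $m_s$-to-one on the set $O$ of configurations where $2^s\mu_s$ is odd, with $m_s:=2^{s+1}\kappa(2r)^d$. Since $2^sK$ is even, we can split $O$ into ordered pairs. Apply Lemma \ref{lem:color} to the set of pairs, with the $2N$ maps that evaluate some $\pi_i$ at the first or the second member. Give the first member the color of its pair and the second member the opposite color. Call this function $\chi_s$, extend it by zero, and put
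\[
\mu_{s-1}:=\mu_s\pm2^{-s}\chi_s
\]
with one fair sign. Then $\mu_{s-1}$ takes values in $2^{-(s-1)}\Z_{\ge0}$ and has the required sum and mean.

At every stage, the left side of \eqref{eqn:invariant} is at most $1$ plus the changes made so far. For $d\ge2$, this is at most
\[
1+C\sum_{s\ge1}2^{-s}\sqrt{m_s}\,(\log2Nm_s)^a\le Cr^{d/2}(\log Nr)^a,
\]
where $a=1/2$ for $d\ge3$ and $a=5/2$ for $d=2$. For $d=1$, we have $|O|\le2^sK$, and the bound is $CN\log K$. In all cases it is at most $c_0r^d$ once $r\ge C_0\omega$ with $C_0$ large. The construction therefore continues down to the integer-valued $\mu_0$. We list its configurations, with multiplicity, as $\x^1,\ldots,\x^K$.

\textit{Proof of (i).} Fix $i$. By \eqref{eqn:invariant} and Lemma \ref{lem:hall}(ii), there is an enumeration $y_i^1,\ldots,y_i^K$ of $\Lambda$ such that $x_i^k$ and $y_i^k$ lie in equal or adjacent boxes. Doing this for every $i$ gives a Monge plan with configurations $\y^1,\ldots,\y^K$ and $\dist(\x^k,\y^k)\le4r$. Let $\gamma'$ be the mean of this random Monge plan. As $\E\mu_0=K\gamma$, the law of $(\x^k,\y^k)$ for a uniformly random $k$ couples $\gamma$ and $\gamma'$.

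\textit{Proof of (ii).} We rearrange the sites inside each box before taking the mean. For a box $v$, form the bipartite graph on $\{1,\ldots,K\}$ and $\{1,\ldots,N\}$ in which $k$ is joined to $i$ when $y_i^k$ lies in $v$. Each $i$ has degree $b(v)$. The box and its neighbors fit in a cube of side $6r$, so each $k$ has degree at most $r^d\le b(v)$.

By K\H{o}nig's edge-coloring theorem, the edges can be properly colored by the $b(v)$ sites of the box. Replace $y_i^k$ by the color of the edge $(k,i)$. Each coordinate still visits each site once, and no entry has left its box. Moreover, each configuration now has distinct entries.
\end{proof}

Some condition is needed in (ii). If all $N$ entries of a configuration coincide, separating them takes a displacement of order $N^{1/d}$. On the other hand, every plan is $r$-sparse for $r\ge N^{1/d}$. For $r\ge8$, so is every plan that keeps the particles at least $7$ mesh widths apart in the maximum norm.

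Sparsity does not lower the order in dimension $d\ge3$. In Theorem \ref{thm:lower}(i), let $r\ge2$, and suppose that all boxes are cubes of side $4r$ and that there are at least $N$ of them. Number the boxes cyclically, and translate the image of each box under the $i$-th map to the box $i$ places further on. Each configuration now has at most one entry per box, so the plan is $r'$-sparse for all $r'\ge8$. The proof of the lower bound is unchanged.

We finally return to the MPGCC and its penalty problem.

\begin{coro}\label{coro:penalty}
Suppose Assumption \ref{assume:mesh} holds and $3\le N\le K$. Let $r\ge C_0\omega$ be an integer, let $\gamma$ be an $r$-sparse plan, and let $c$ be any cost. Then \eqref{eqn:P} has a feasible tuple of permutation matrices with $f\le\inner{c^{4r},\gamma}$, all of whose $K$ configurations lie within distance $4r$ of $\supp\gamma$. For all large $\beta$, every optimal solution of {\rm(P$_\beta$)} is feasible for \eqref{eqn:P} and has $f\le\inner{c^{4r},\gamma}$. In both assertions, the maximum defining $c^{4r}$ may be restricted to configurations with distinct entries.
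\end{coro}

\begin{proof}
Take $\gamma'$ from Theorem \ref{thm:main}(ii). It is supported on configurations with distinct entries, and $\inner{c,\gamma'}\le\inner{c^{4r},\gamma}$. Some complementary Monge plan with positive weight in $\gamma'$ costs at most $\inner{c,\gamma'}$. Let $X_i$ be the permutation matrix that sends the first entries of its configurations to their $i$-th entries. Distinct entries give $\trace(X_i)=0$ and $\inner{X_i,X_j}=0$ for $i\ne j$, so this tuple is as required. The assertion on (P$_\beta$) follows from the equality of the optimal solution sets in \cite[Theorem 3]{HL}.
\end{proof}

Since every configuration is controlled, the corollary also covers hard constraints and bottleneck costs, which a bound on the average displacement would not. For example, if some plan keeps the particles $\rho\ge7$ mesh widths apart, then some feasible point of \eqref{eqn:P} keeps them $\rho-C\omega$ mesh widths apart.

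\section{Conclusions and Perspectives}\label{sec:conclusions}

In dimension $d\ge2$, the Birkhoff--von Neumann theorem holds for any number of marginals up to a displacement that, in mesh widths, does not depend on the mesh. For $d\ge3$, the optimal displacement has order $(\log N)^{1/d}$, while on the line no mesh-independent bound exists. Combined with the penalty exactness of \cite{HL}, this justifies the passage from \eqref{eqn:MMOT} to (P$_\beta$) for every cost, up to that displacement, whenever \eqref{eqn:MMOT} has a sparse optimal plan.

The exponent in the plane remains open between $1/2$ and $5/2$. The analogy with minimax grid matching \cite{LS} suggests $3/4$. We have also not determined the dependence on $N$ for $d=1$, nor treated meshes that fail Assumption \ref{assume:mesh}.

Our use of the local lemma is existential. A polynomial-time version of Theorem \ref{thm:disc} would be the main step toward converting any explicitly listed sparse plan into a feasible point of \eqref{eqn:P} with the guarantee of Corollary \ref{coro:penalty}.

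\end{document}
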